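# LOWER-ORDER PENALIZATION AND THE COMPUTATION OF PARETO SETS: A QUASIANALYTIC DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for penalty and Lagrangian methods in multiobjective optimization usually guarantee only weak efficiency. In this paper, we determine the Denjoy–Carleman smoothness classes in which some method converges, in the Hausdorff distance, to the closure of the efficient set of every feasible problem on a cube with at least two objectives. If the class is quasianalytic, one explicit lower-order penalty method converges, without convexity or constraint qualifications. Otherwise, no method based on derivatives and uniform approximations of the data succeeds with any finite number of nested limits. Neither does any Borel method, even with randomization and exact global solution of subproblems. This failure occurs with two objectives in one variable, and with three convex objectives in three variables. For the closure of the Pareto front in a nonquasianalytic class, methods of the first kind need one limit without constraints and exactly two with general inequality constraints.

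**Key words.** multiobjective optimization, efficient set, lower-order penalty function, quasianalytic class, solvability complexity index

**AMS subject classifications.** 90C29, 90C26, 26E10, 03E15

## 1. Introduction and preliminaries

Penalty and Lagrangian methods replace a constrained problem by a sequence of simpler ones and recover its solution in the limit. With several objectives the solution is a set, and White [21] showed that parts of the scalar convergence theory then fail. Huang and Yang [9, Theorem 2.12 and Remark 2.4] proved, under lower semicontinuity and coercivity, that every efficient point of a nonconvex problem can be approached through unconstrained nonlinear Lagrangian problems. In the opposite direction they obtained only weak efficiency of the cluster points [9, Proposition 2.14]. They also characterized the exactness of penalties of order $\gamma$ by a stability condition.

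A similar gap appears in other approaches. Branch-and-bound methods [5, 14] and stochastic search methods [19] provide enclosures or approximately efficient points. Scalarizations reach properly efficient points [7, 13], but the density of such points is a statement about objective values. Stability theorems for the solution set use further hypotheses, such as injectivity of the objective map [18, Chapter 4]. The solution set itself matters whenever a decision is to be selected among the efficient ones, as in optimization over the efficient set [15]. This leads to two questions:

(i) Is there any method whose output converges to the efficient set, losing none of it and adding nothing outside its closure?

(ii) Is the task easier if only the Pareto front is required?

We answer both questions for the Denjoy–Carleman classes defined below. We measure difficulty by the number of nested limits, following the theory of the solvability complexity index [2, 6]. That theory has been applied to the computation of scalar minimizers to a prescribed accuracy [1]. Our negative results exclude convergence even without error control.

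The positive result starts from Benson's efficiency test [3] and the exactness of fractional-power penalties for analytic data [20]. Its main step shows that a point which passes the penalized test approximately is close to an efficient solution. The negative result for the efficient set realizes in smooth optimization a phenomenon found by Hurewicz [10]: the compact subsets of the rationals form a non-Borel family. We are not aware of an earlier classification of this kind for Pareto sets.

Consider the problem

$$
\text{(MOP)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,
$$

where $X\subset R^n$ is compact and $f:X\to R^l$ and $g:X\to R^m$ are continuous. We allow $m=0$, and we always assume that the feasible set $X_0$ is nonempty. Vector inequalities are componentwise.

A point $x\in X_0$ is *efficient* if $y\in X_0$ and $f(y)\le f(x)$ imply $f(y)=f(x)$. It is *weakly efficient* if no $y\in X_0$ is strictly better in every objective. Let $E$ be the set of efficient solutions, which is nonempty by compactness. Let $\bar E$ be its closure, and let $\bar V=f(\bar E)$ be the closure of the Pareto front. Limits of nonempty compact sets are taken in the Hausdorff distance $d_H$.

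Except in Theorem 2.2 and its accompanying discussion, $X=[-1,1]^n$. Let $M=(M_j)_{j\ge0}$ satisfy $M_0=1$, with $M_j/j!$ nondecreasing and logarithmically convex. The *Denjoy–Carleman class* $C_M$ consists of the functions $h$ that extend smoothly to a neighborhood of $X$ on which

$$
|\partial^\nu h|\le A^{|\nu|+1}M_{|\nu|}\quad\text{for all multi-indices }\nu,
$$

with $A$ depending on $h$. The class is *quasianalytic* if

$$
\sum_{j\ge0}M_j/M_{j+1}=\infty. \tag{1}
$$

The choice $M_j=j!$ gives the analytic functions. The Gevrey classes $M_j=(j!)^s$, $s>1$, violate (1). For $M_j=j!\prod_{i=1}^j\log^a(i+e)$ with $a\ge0$, condition (1) holds exactly when $a\le1$.

DEFINITION 1.1. *A* presentation *of* (MOP) *is a sequence of polynomial maps with rational coefficients whose $i$th member is uniformly within $1/i$ of $(f,g)$ on $X$. A* procedure *asks finitely many questions, chosen adaptively, and then returns a nonempty compact set. A question requests either*

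(Q1) *the exact values of $(f,g)$ and, for smooth data, of all their derivatives at a chosen point of $X$; or*

(Q2) *a chosen member of the presentation.*

*A deterministic procedure may use arbitrary rules. The rules of a randomized procedure are Borel functions of the answers and of a seed $\omega$, uniformly distributed on $[0,1]$. A* method with $N$ limits *is an array of procedures $\Gamma_{k_1,\dots,k_N}$ with a common seed. Its result, when it exists, is*

$$
\lim_{k_1\to\infty}\cdots\lim_{k_N\to\infty}\Gamma_{k_1,\dots,k_N}.
$$

*It* computes *a set on a class of problems if this is its result for every problem and every presentation.*

*A* Borel method *is any Borel map from pairs $(\omega,(f,g))$ to nonempty compact sets, where the data carry the uniform topology.*

Questions (Q2) allow a procedure to solve continuous penalty subproblems globally to any prescribed accuracy in value. Borel methods may also use exact optimal values and entire solution sets of constrained scalar subproblems with continuous data, since these depend measurably on the data [16, Chapter 14]. Pointwise sequential limits of Borel methods are again Borel methods.

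Our main result is the following.

THEOREM 1.2. *Let $n\ge1$, $l\ge2$, $m\ge0$, and consider all feasible problems* (MOP) *on $[-1,1]^n$ with data in $C_M$.*

(i) *If* (1) *holds, then $\bar E$ and $\bar V$ are computed with one limit by a deterministic method. The method uses only function values and does not depend on $M$.*

(ii) *If* (1) *fails, then every method with finitely many limits, and every Borel method, fails with probability one to return $\bar E$ on some problem and presentation. If $l\ge3$ and $n\ge3$, this problem can be chosen convex, with no active constraints.*

(iii) *If* (1) *fails, then the least number of limits needed to compute $\bar V$ is one for $m=0$ and two for $m\ge1$.*

The paper is organized as follows. Section 2 introduces the penalty method and proves (i). Section 3 proves (ii) and shows that, for Borel methods, three objectives are needed in its convex version. Section 4 treats the Pareto front.

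## 2. A convergent lower-order penalty method

Put

$$
\sigma(x)=\sum_{i=1}^l f_i(x),\qquad v(x)=\max\{0,g_1(x),\dots,g_m(x)\},
$$

$$
r(x,y)=\max\{v(y),\,f_1(y)-f_1(x),\dots,f_l(y)-f_l(x)\}\ge0.
$$

A feasible $x$ is efficient exactly when it minimizes $\sigma(y)$ subject to $r(x,y)=0$. We apply a penalty of order $\gamma_k$ to this test.

Choose $\gamma_k,\varepsilon_k\in(0,1)$ and $d_k\ge1$ such that

$$
\gamma_k\to0,\qquad d_k\to\infty,\qquad d_k\,\varepsilon_k^{\gamma_k^j}\to0\quad\text{for every }j=0,1,2,\dots. \tag{2}
$$

One choice is $\gamma_k=1/(k+1)$, $d_k=k$, $\varepsilon_k=2^{-2^k}$. Define the score

$$
\beta_k(x)=\max\Big\{v(x),\ \sigma(x)-\min_{y\in X}\big[\sigma(y)+d_k\,r(x,y)^{\gamma_k}\big]\Big\}.
$$

Let $X_k\subset X$ be a finite $\varepsilon_k$-net, and evaluate the components of $f$ and $g$ on $X_k$ with errors at most $\varepsilon_k$. Let $\tilde\beta_k$ be the score formed from these values, with $y$ restricted to $X_k$. The method returns

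$$
S_k=\big\{x\in X_k:\ \tilde\beta_k(x)\le\varepsilon_k^{\gamma_k^3}\big\}, \tag{3}
$$

or $X_k$ if this set is empty.

DEFINITION 2.1. *The problem* (MOP) *is* tame *if $X$, $f$, and $g$ are definable in some polynomially bounded o-minimal expansion of the real field.*

Semialgebraic problems are tame, as are analytic problems on a cube. Rolin, Speissegger, and Wilkie [17] proved that, under (1) and our assumptions on $M$, the functions of class $C_M$ on cubes generate a polynomially bounded o-minimal structure. Hence the problems in Theorem 1.2(i) are tame.

We use the following standard facts about such structures; see [4, section 4] and [12].

(A) Suppose that $\chi(x,t)$ is definable on $A\times(0,\infty)$ and tends to $0$ as $t\downarrow0$ for each $x\in A$. Then there is a rational $\alpha>0$, independent of $x$, such that $\chi(x,t)=O(t^\alpha)$ as $t\downarrow0$ for each $x$. The implied constant may depend on $x$. In particular, continuous definable functions on compact sets are Hölder continuous.

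(B) The domain of a definable function has a finite definable partition such that the function is continuous and of constant sign on each part.

(C) If $A$ is nonempty and definable, then its frontier $\operatorname{fr}A=\bar A\setminus A$ has smaller dimension than $A$.

THEOREM 2.2. *Assume* (2). *For every feasible tame problem with compact $X$ and continuous data, there exists $\alpha>0$ such that*

$$
d_H(S_k,\bar E)+d_H(f(S_k),\bar V)=O(d_k^{-\alpha}).
$$

*Proof.* Write $e_{k,j}=\varepsilon_k^{\gamma_k^j}$. Call a nonnegative sequence $t_k$, indexed by an infinite set of integers, *negligible* if for some $j$ we have $t_k\le e_{k,j}$ for all large $k$. By (2), negligible sequences are $o(1/d_k)$. Since $e_{k,j}=e_{k,j+1}^{1/\gamma_k}$, for fixed $L,\theta>0$ we eventually have

$$
L e_{k,j}^{\theta}\le e_{k,j+1}. \tag{4}
$$

Thus sums, constant multiples, and positive powers of negligible sequences are negligible.

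*Step 1: perturbation of the score.* The data are Hölder continuous, and $|a^\gamma-b^\gamma|\le|a-b|^\gamma$ for $a,b\ge0$ and $0<\gamma\le1$. Hence there are $L\ge1$ and $\theta\in(0,1]$ such that, with $\kappa_k(t)=Lt^\theta+d_k(Lt^\theta)^{\gamma_k}$,

$$
|\beta_k(x)-\beta_k(x')|\le\kappa_k(\|x-x'\|)\ \text{ on }X,\qquad |\tilde\beta_k-\beta_k|\le\kappa_k(\varepsilon_k)\ \text{ on }X_k. \tag{5}
$$

By (2) and (4), for fixed $j$ and large $k$,

$$
\kappa_k(e_{k,j})\le 2d_ke_{k,j+2}\le2d_ke_{k,j+3}^2\le\tfrac12e_{k,j+3}. \tag{6}
$$

In particular, $\kappa_k(t_k)$ is negligible whenever $t_k$ is.

*Step 2: every efficient solution is approached.* For $x\in E$ let

$$
\chi(x,t)=\max\{\sigma(x)-\sigma(y):\ y\in X,\ r(x,y)\le t\}.
$$

This function is bounded and nonnegative. By compactness and efficiency, it tends to $0$ as $t\downarrow0$. By (A), there is a rational $\gamma\in(0,1]$ such that the sets

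$$
E_D=\{x\in E:\ \sigma(x)-\sigma(y)\le D\,r(x,y)^\gamma\ \ \forall y\in X\}
$$

increase to $E$ as $D\to\infty$. Since $E$ is totally bounded, $\sup_{x\in E}\operatorname{dist}(x,E_D)\to0$. This supremum is a definable function of $D$, so it is $O(D^{-\alpha})$ for some $\alpha\in(0,1]$.

Let $B\ge1$ be an upper bound for $r$. Once $\gamma_k\le\gamma$, we have $r^\gamma\le Br^{\gamma_k}$, and so $\beta_k=0$ on $E_{d_k/B}$. By (5) and (6), any point of $X_k$ within $\varepsilon_k$ of a point of this set satisfies

$$
\tilde\beta_k\le2\kappa_k(\varepsilon_k)\le e_{k,3}
$$

when $k$ is large. Therefore the set (3) is eventually nonempty, and

$$
\sup_{x\in E}\operatorname{dist}(x,S_k)=O(d_k^{-\alpha}). \tag{7}
$$

*Step 3: every accepted point is close to $E$.* Define

$$
b(x)=\max\big\{v(x),\ \sup\{\sigma(x)-\sigma(y):\ y\in X,\ r(x,y)=0\}\big\},
$$

where $\sup\emptyset=-\infty$. Then $b$ is definable, $0\le b\le\beta_k$, and $E=\{b=0\}$. Note that $b$ need not be continuous.

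We prove the following claim by induction on $\dim A$.

*If $A\subset X$ is nonempty and definable, $x_k\in X$, and both $\beta_k(x_k)$ and $\operatorname{dist}(x_k,A)$ are negligible, then $\operatorname{dist}(x_k,E)$ is negligible.*

Apply (B) to $b$ on $A$, and split the indices according to which part is nearest to $x_k$. We may thus assume that $b$ is continuous on $A$ and either zero or positive throughout $A$. In the first case $A\subset E$, and the claim holds.

In the second case choose $x_k'\in A$ with $\|x_k-x_k'\|\le\operatorname{dist}(x_k,A)+\varepsilon_k$. By Step 1, $\beta_k(x_k')$ is negligible, and hence so is $b(x_k')$.

Since $b$ is continuous and positive on $A$, every cluster point of a sequence in $A$ along which $b\to0$ lies in $\operatorname{fr}A$. In particular $\operatorname{fr}A\neq\emptyset$, which excludes this case when $\dim A=0$. It also follows that the definable function

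$$
t\mapsto\sup\{\operatorname{dist}(x,\operatorname{fr}A):\ x\in A,\ b(x)\le t\}
$$

tends to $0$ as $t\downarrow0$. By (A), it is bounded by a positive power of $t$ for small $t$. Thus $\operatorname{dist}(x_k',\operatorname{fr}A)$ is negligible, and so is $\operatorname{dist}(x_k,\operatorname{fr}A)$. By (C), the induction hypothesis applies to $\operatorname{fr}A$. This proves the claim.

Now let $x_k\in S_k$ be farthest from $E$. By (5) and (6), $\beta_k(x_k)$ is negligible. The claim with $A=X$ gives $\operatorname{dist}(x_k,E)=o(1/d_k)$. Together with (7), this proves the estimate for $S_k$. The estimate for $f(S_k)$ follows from Hölder continuity after decreasing $\alpha$. $\square$

This proves Theorem 1.2(i). The next example shows why it is not enough to relax Benson's test by a small tolerance.

*Example 2.1.* Let $m=0$, $X=([0,1]\times\{0,1\})\cup\{(0,2)\}$, and

$$
f(t,0)=(-t,t),\qquad f(t,1)=(-t,2t),\qquad f(0,2)=(0,-1).
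$$

Then $E=((0,1]\times\{0\})\cup\{(0,2)\}$, and $b(t,1)=t$ for $t>0$. For every $\delta>0$, the set $\{b\le\delta\}$ therefore contains points at distance $1$ from $E$. The penalized score rejects $(t,1)$ for very small $t$ by comparing it with $(0,2)$, although $(0,2)$ does not dominate it.

*Remark 2.1.* Under the assumptions of Theorem 2.2, $\min_{S_k}c\to\inf_Ec$ for every continuous function $c$ on $X$. So the method also gives the optimal value in optimization over the efficient set. It requires no knowledge of the stability exponents of the problem. It does use very fine nets, and we make no claim of practical efficiency.

## 3. Efficient sets in nonquasianalytic classes

Throughout this section, (1) fails. For a smooth function $F$ of $n$ variables, put

$$
\|F\|_M=\sup_\nu\ \sup_{[-2,2]^n}|\partial^\nu F|/M_{|\nu|}.
$$

Functions of finite norm belong to $C_M$. The first lemma uses the classical convolution construction [8, section 1.3].

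LEMMA 3.1. *There is a smooth convex function $\rho:R\to R$, with $\rho=0$ on $(-\infty,0]$ and $\rho'>0$ on $(0,\infty)$, such that $\|\rho\circ P\|_M<\infty$ for every polynomial $P$ of degree at most two.*

*Proof.* Choose positive $\lambda_j\to\infty$ such that $a_j=\lambda_jM_{j-1}/M_j$, $j\ge1$, is summable. Let $u$ be the convolution of the uniform probability densities on $[0,1]$ and on all the intervals $[0,a_j]$. It is nonnegative and compactly supported. Differentiating $j$ of the factors gives

$$
|u^{(j)}|\le\frac{2^j}{a_1\cdots a_j}=\frac{2^jM_j}{\lambda_1\cdots\lambda_j}.
$$

Translate $u$, if necessary, so that its support begins at $0$. Let $\rho''=u$, with $\rho=0$ on $(-\infty,0]$. On any bounded interval and for every $\delta\in(0,1)$, we then have $|\rho^{(j)}|\le C_\delta\delta^jM_j$ for all $j$.

Along a line with unit direction,

$$
(\rho\circ P)^{(j)}=\sum_{i\le j/2}\frac{j!}{2^i\,i!\,(j-2i)!}\,\rho^{(j-i)}(P)\,(P')^{j-2i}(P'')^i.
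$$

Let $B\ge1$ bound $|P'|$ and $|P''|$ on $[-2,2]^n$. Since $M_{j-i}\le M_j(j-i)!/j!$, the absolute value of this sum is at most

$$
C_\delta B^j\delta^{j/2}M_j\sum_{i\le j/2}\binom{j-i}{i}\le C_\delta(2B\sqrt\delta)^jM_j.
$$

Polarization bounds the mixed derivatives with an additional factor $e^j$. It remains to take $\delta$ small. $\square$

Let $\Delta$ be the middle-thirds Cantor set built on $[3/4,1]$. Its points have binary addresses, with $0$ for left and $1$ for right. For a finite binary word $s$, let $I_s$ be the corresponding closed interval, $\tau_s$ its midpoint, and $\delta_s$ its length. Let $Q\subset\Delta$ be the countable set of points whose addresses are eventually $0$.

A *tree* is a set of finite binary words that contains the empty word and is closed under taking prefixes. The trees form a compact, zero-dimensional metrizable space $\mathcal T$ in the product topology. For $T\in\mathcal T$, let $W(T)$ be the set of minimal words outside $T$, and put

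$$
K_T=\Delta\setminus\bigcup_{s\in W(T)}I_s.
$$

Thus $K_T$ consists of the points whose addresses have all their prefixes in $T$. By the *jet* of a function at a point we mean the list of its value and all its derivatives there.

LEMMA 3.2. *There are nonnegative functions $\Phi_T(t,w)$, of finite norm and depending continuously on $T$ in $\|\cdot\|_M$, with the following properties on $[-1,1]^2$.*

(i) *$\Phi_T(t,w)=0$ if $w\le0$ or $t\in K_T$, and $\Phi_T(t,w)>0$ if $w\ge1/2$ and $t\notin K_T$.*

(ii) *The function $t^2/2+\Phi_T$ is convex. Moreover, $\partial_w\Phi_T\ge0$, with strict inequality wherever $\Phi_T>0$.*

(iii) *At a fixed point $(t,w)$, the jet of $\Phi_T$ takes only countably many values as $T$ varies. It is constant in a neighborhood of every tree $T$ with $t\notin K_T$.*

*Proof.* Put

$$
\Phi_T(t,w)=\sum_{\tau\in\mathbb Q\setminus\Delta}c_\tau\,\rho\Big(w-\frac{(t-\tau)^2}{\operatorname{dist}(\tau,\Delta)^2}\Big)+\sum_{s\in W(T)}c_s\,\rho\Big(w-\frac{(t-\tau_s)^2}{\delta_s^2}\Big).
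$$

Choose the coefficients positive, independent of $T$, and so small that the norms of all possible terms are summable. The condition $s\in W(T)$ is both open and closed in $\mathcal T$. Hence $\Phi_T$ depends continuously on $T$.

The first sum vanishes for $t\in\Delta$ and is positive for $t\notin\Delta$, $w>0$. The term indexed by $s$ is positive on $I_s\times[1/2,1]$, and its jet vanishes unless $t$ lies in $J_s=(\tau_s-\delta_s,\tau_s+\delta_s)$. Since $J_s\cap\Delta=I_s\cap\Delta$, we obtain (i).

The Hessian of each function $\rho\circ P$ above is the positive semidefinite matrix $\rho''(P)\nabla P\nabla P^{\top}$, minus a bounded quantity in the $(t,t)$ entry. Decrease the coefficients until the weighted sum of these bounds is at most $1$. This gives the convexity in (ii). The statement about $\partial_w\Phi_T$ follows because $\rho'>0$ wherever $\rho>0$.

If neither of $s,s'$ is a prefix of the other, the distance between $I_s$ and $I_{s'}$ is at least $\max\{\delta_s,\delta_{s'}\}$. So the intervals $J_s$, $s\in W(T)$, are disjoint, and at most one term of the second sum contributes to a given jet. This proves the countability in (iii). If $t\notin\Delta$, only finitely many of all the intervals $J_s$ contain $t$. If $t\in\Delta\setminus K_T$, then $t\in I_s$ for some $s\in W(T)$, and this $s$ belongs to $W(T')$ for all $T'$ near $T$. In both cases the jet is locally constant. $\square$

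We now construct two families of problems. Let $h$ vanish on $(-\infty,3/4]$ and satisfy

$$
h'(t)=\sum_s c_s'\,\rho\big(1-100(t-\tau_s)^2/\delta_s^2\big).
$$

The sum runs over all finite binary words, and the coefficients $c'_s>0$ make it converge absolutely in $\|\cdot\|_M$. Then $h\in C_M$ is nondecreasing. It increases across each gap of $\Delta$ and is constant near either end of that gap.

The points of $Q$ are $3/4$ and the right endpoints of the gaps. At every other point of $\Delta$, gaps accumulate from the left. Consequently, for $x\in\Delta$,

$$
x\notin Q\iff h(t)<h(x)\ \text{ for all }t<x. \tag{8}
$$

PROPOSITION 3.3. *On $X=[-1,1]$, with $m=0$, let*

$$
f_1(x)=x^2,\qquad f_2(x)=-h(x)-h(-x)+\Phi_T(x,x).
$$

*These functions belong to $C_M$, and $E\cap[1/2,1]=K_T\setminus Q$.*

*Proof.* Restriction to the diagonal multiplies the bound for derivatives of order $j$ by at most $2^j$, so the data belong to $C_M$. We have $f_2(y)\ge-h(|y|)$, with equality if $y\le0$ or $y\in K_T$.

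Let $x\in[1/2,1]$. If $x\notin K_T$, then $-x$ dominates $x$ by Lemma 3.2(i). If $x\in K_T\cap Q$, then (8) gives $t\in(0,x)$ with $h(t)=h(x)$, and $-t$ dominates $x$.

Finally, let $x\in K_T\setminus Q$ and $f(y)\le f(x)$. Then $|y|\le x$ and $-h(|y|)\le f_2(y)\le-h(x)$. By (8), $|y|=x$, and hence $f(y)=f(x)$. $\square$

PROPOSITION 3.4. *There is a function $\Psi$, independent of $T$, such that on $X=[-1,1]^3$ the objectives*

$$
f_1=-t,\qquad f_2=(t+1)^2+\Psi(t,y,w)+\Phi_T(t,w),\qquad f_3=y
$$

*are convex and belong to $C_M$, and, with $m=0$,*

$$
E\cap\{w\ge1/2\}=(K_T\setminus Q)\times\{0\}\times[1/2,1].
$$

*Proof.* Enumerate $Q$ as $q_1,q_2,\dots$. Put $\eta(q_i)=1/i$, and $\eta=0$ outside $Q$. Define

$$
\Psi(t,y,w)=\sum_{j,\tau,\delta}c_{j,\tau,\delta}\,\rho\Big(-y-\frac{1-w}{j}-\frac{(t-\tau)^2}{\delta^2}\Big).
$$

The sum runs over integers $j\ge1$ and rationals $\tau$ and $\delta>0$ such that $(\tau-\delta,\tau+\delta)$ contains none of $q_1,\dots,q_{j-1}$. As in Lemma 3.2, small positive coefficients ensure that $\|\Psi\|_M<\infty$ and that $t^2/2+\Psi$ is convex on $X$. Hence $f_2$ is convex. Also $\partial_w\Psi\ge0$, with strict inequality wherever $\Psi>0$.

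We claim that on $X$

$$
\Psi(t,y,w)=0\iff y\ge-\eta(t)(1-w). \tag{9}
$$

Fix $j$. If $t\in\{q_1,\dots,q_{j-1}\}$, all terms with this $j$ vanish, because $-y\le1$. For any other $t$, the ratio $(t-\tau)^2/\delta^2$ can be made arbitrarily small. The terms with this $j$ then all vanish exactly when $y\ge-(1-w)/j$. Intersecting these conditions over $j$ gives (9).

Write $G=\Psi+\Phi_T$, and let $(t,y,w)$ be efficient with $w\ge1/2$. If $G>0$ at this point, decreasing $w$ improves $f_2$ and leaves the other objectives unchanged. Thus $G=0$, which gives $t\in K_T$ and $y\ge-\eta(t)/2$. The function $G$ also vanishes at $(t,-\eta(t),0)$, so efficiency gives $y\le-\eta(t)$. Therefore $\eta(t)=0$ and $y=0$.

Conversely, let $t\in K_T\setminus Q$, and suppose that $f(t',y',w')\le f(t,0,w)$. Then $t'\ge t$ and

$$
(t'+1)^2+G(t',y',w')\le(t+1)^2.
$$

Hence $t'=t$ and $G(t',y',w')=0$. By (9), $y'\ge0$, so the two objective vectors are equal. $\square$

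Both families extend to larger $n$, $l$, and $m$ by adding unused variables, zero objectives, and constraints $g_j=-1$.

LEMMA 3.5. *Let smooth data depend continuously, with all derivatives, on a parameter $T$ in a compact zero-dimensional metrizable space. Suppose that the jet at each point of $X$ takes only countably many values. Then there are presentations each of whose members is locally constant in $T$. With these presentations, the output of every procedure is Borel in $(\omega,T)$. The result of a method with finitely many limits exists on a Borel set and is Borel there.*

*Proof.* For each $i$, partition the parameter space into finitely many clopen sets on which the data vary by less than $1/(2i)$. Use one approximating polynomial map on each set.

The output of a randomized procedure is Borel because its rules are. For a deterministic procedure with arbitrary rules, each question has countably many possible answers, and each answer occurs on a closed set of parameters. There are therefore only countably many possible finite runs, each occurring on a closed set. So the output is again Borel.

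Finally, a sequence of Borel maps into a Polish space converges on a Borel set and has a Borel limit there. $\square$

We use three facts from descriptive set theory [11, sections 14, 18, and 26]. Let $Z$ be a Polish space.

(D) The analytic subsets of $Z$ are the projections of closed subsets of $Z\times\mathbb N^{\mathbb N}$. They include all Borel sets and, if $Z$ is uncountable, some non-Borel sets.

(E) There is an analytic set $U\subset\{0,1\}^{\mathbb N}\times Z$ whose sections $U_c=\{a:(c,a)\in U\}$ include every analytic subset of $Z$.

(F) (Lusin–Novikov.) A Borel subset of $Z\times\{0,1\}^{\mathbb N}$ with countable sections over $Z$ is covered by the graphs of countably many Borel maps $Z\to\{0,1\}^{\mathbb N}$.

For $j\ge1$, let $\Delta_j$ consist of the points of $\Delta$ whose addresses begin with $j-1$ ones followed by a zero. These sets are disjoint and clopen in $\Delta$. The next lemma is a form of Hurewicz's argument.

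LEMMA 3.6. *Let $A_1,A_2,\dots$ be analytic subsets of a compact metrizable space $Z$. There is a Borel map $a\mapsto T(a)$ from $Z$ to $\mathcal T$ such that*

$$
(K_{T(a)}\setminus Q)\cap\Delta_j\ne\emptyset\iff a\in A_j.
$$

*If $A_j=\emptyset$ for all $j>1$, then $K_{T(a)}\subset\Delta_1$.*

*Proof.* The set $\Delta_j\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$: record the lengths of the blocks of zeros after the fixed prefix. By (D), $A_j$ is the projection of a relatively closed set $F_j\subset Z\times(\Delta_j\setminus Q)$.

Let $F$ be the closure of $\bigcup_jF_j$ in $Z\times\Delta$. Its intersection with $Z\times(\Delta_j\setminus Q)$ is $F_j$. Let $T(a)$ consist of the empty word and all words $s$ for which $I_s$ meets the compact section $\{t:(a,t)\in F\}$. Then $K_{T(a)}$ equals this section. Each set $\{a:s\in T(a)\}$ is closed, so the map is Borel. Both assertions follow. $\square$

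THEOREM 3.7. *Consider either the family in Proposition* 3.3 *or the family in Proposition* 3.4. *For every method with finitely many limits, and for every Borel method, there is a member of the family, with a presentation, on which the method returns $\bar E$ with probability zero.*

*Proof.* By Lemmas 3.2 and 3.5, the result is a Borel function $\Gamma(\omega,T)$, provided that we assign a fixed output wherever a limit does not exist. This assignment can only help the method.

Let $\iota(t)=t$ for the first family and $\iota(t)=(t,0,1)$ for the second, with zeros in any unused coordinates. By the two propositions,

$$
\bar E\cap\iota(\Delta_j)\ne\emptyset\iff(K_T\setminus Q)\cap\Delta_j\ne\emptyset. \tag{10}
$$

Take $Z=(\{0,1\}^{\mathbb N})^{\mathbb N}$, with elements $a=(a_1,a_2,\dots)$, and let $U$ be as in (E). Apply Lemma 3.6 to the analytic sets

$$
A_j=\{a\in Z:\ (a_j,a)\in U\}.
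$$

Define a Borel map $Y(\omega,a)\in\{0,1\}^{\mathbb N}$ by setting $Y_j(\omega,a)=1$ exactly when $\Gamma(\omega,T(a))$ meets $\iota(\Delta_j)$. By (10), a correct output requires

$$
Y_j(\omega,a)=1\iff a\in A_j\qquad\text{for every }j. \tag{11}
$$

By Fubini's theorem, the set of pairs $(a,y)$ such that $Y(\cdot,a)=y$ with positive probability is Borel. Its sections over $Z$ are countable. By (F), it is covered by the graphs of Borel maps $y^1,y^2,\dots$.

For each $j$, use (E) to choose $a_j^*$ with

$$
U_{a_j^*}=\{a\in Z:\ y^j_j(a)=0\},
$$

and put $a^*=(a_1^*,a_2^*,\dots)$. Then $a^*\in A_j$ if and only if $y_j^j(a^*)=0$. The sequence required by (11) at $a^*$ therefore differs from $y^j(a^*)$ in position $j$, for every $j$. Hence it occurs with probability zero. $\square$

This proves Theorem 1.2(ii). Even a fixed accuracy is unattainable.

COROLLARY 3.8. *Let $c$ be the coordinate $x$ in Proposition* 3.3 *or the coordinate $w$ in Proposition* 3.4. *No method of either kind returns, with probability greater than $1/2$ on every member of the family and every presentation, a set $S$ with*

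$$
\Big|\max_S c-\sup_Ec\Big|<\frac18.
$$

*In particular, none achieves $d_H(S,\bar E)<1/8$ in this sense.*

*Proof.* We have $\sup_Ec\le1/2$ if $K_T\subset Q$, and $\sup_Ec\ge3/4$ otherwise. For such a method, $K_T\not\subset Q$ would hold exactly when $\max_Sc>5/8$ has probability greater than $1/2$. The set of these trees would therefore be Borel. This contradicts Lemma 3.6, applied with a non-Borel analytic set $A_1$ and with $A_j=\emptyset$ for $j>1$. $\square$

For Borel methods, the number of objectives in the convex family cannot be reduced.

PROPOSITION 3.9. *On feasible problems with $l=2$ and continuous convex data, the set $E$ is closed and is a Borel function of the data.*

*Proof.* Let $N_1$ be the minimum of $f_1$ over the minimizers of $f_2$ on $X_0$, and define $N_2$ symmetrically. We show that $E$ consists of the weakly efficient points with $f(x)\le(N_1,N_2)$. An efficient point has these properties, since otherwise one of the two lexicographic minimizers would dominate it.

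Conversely, suppose that such a point $x$ is dominated by $y$, say with $f_1(y)<f_1(x)$. If $f_2(x)>\min_{X_0}f_2$, then moving slightly from $y$ toward a minimizer of $f_2$ gives a point strictly better than $x$ in both objectives. Otherwise $y$ minimizes $f_2$, and $N_1\le f_1(y)<f_1(x)$. Both cases are impossible.

Thus $E$ is the set of minimizers on $X_0$ of the continuous function

$$
x\mapsto\max\Big\{\max_{y\in X_0}\min_i\,[f_i(x)-f_i(y)],\ f_1(x)-N_1,\ f_2(x)-N_2\Big\},
$$

whose minimum is zero. Since $X_0$ is the set of minimizers of $v$, repeated use of the measurability of optimal values and solution sets [16, Theorem 14.37] completes the proof. $\square$

## 4. The Pareto front

The front is easier to compute than the efficient set. We begin with an upper bound that needs only continuity. It uses the familiar approximation of efficient points by properly efficient points [7].

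THEOREM 4.1. *On feasible problems with continuous data, $\bar V$ is computed by a deterministic method with two limits. If $m=0$, one limit suffices.*

*Proof.* For $u\in R^l$ and an integer $d\ge1$, put

$$
\xi^+(u)=\max\{0,u_1,\dots,u_l\},\qquad H_d(u)=\sum_iu_i+d\,\xi^+(u),
$$

$$
\varphi(z,d)=\min_{y\in f(X_0)}H_d(y-z).
$$

The function $H_d$ is subadditive and strictly increasing in each coordinate. Hence every minimizer $y$ belongs to $f(E)$.

By compactness, the penalty values $\min_{x\in X}[H_d(f(x)-z)+kv(x)]$ increase to $\varphi(z,d)$ as $k\to\infty$. Using (Q2), compute a lower estimate of the $k$th value with error at most $1/k$. Let $\varphi_k(z,d)$ be the largest of the first $k$ estimates. Then $\varphi_k(z,d)$ increases to $\varphi(z,d)$. Put

$$
F_{d,k}=\big\{z\in d^{-3}\mathbb Z^l\cap[-d,d]^l:\ \varphi_k(z,d)\ge-1/d,\ \ \varphi_k(z,2d)\le1/d\big\}.
$$

The procedure returns this set, or $\{0\}$ if it is empty.

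For fixed $d$, membership depends on finitely many comparisons of monotone sequences with constants. So $F_{d,k}$ is eventually equal to a fixed set $F_d$. If $m=0$, define instead $F_d=F_{d,2d}$, which requires no inner limit. In either case:

(a) every $z\in F_d$ satisfies $\varphi(z,d)\ge-1/d$ and $\varphi(z,2d)\le2/d$;

(b) every grid point with $|\varphi(z,d)|\le1/(2d)$ and $|\varphi(z,2d)|\le1/(2d)$ belongs to $F_d$.

Let $z\in F_d$, let $y\in f(E)$ attain $\varphi(z,2d)$, and put $u=y-z$. By (a),

$$
d\,\xi^+(u)=H_{2d}(u)-H_d(u)\le3/d,\qquad \sum_iu_i\ge-4/d.
$$

Therefore $\|u\|_1\le6l/d^2+4/d$, and all points of $F_d$ approach $\bar V$ uniformly.

Conversely, fix $z^*\in f(E)$, and let $y_d$ attain $\varphi(z^*,d)$. Since $H_d(y_d-z^*)\le0$, every cluster point of $y_d$ is at most $z^*$. Efficiency gives $y_d\to z^*$. For all $y\in f(X_0)$, subadditivity yields

$$
H_d(y-y_d)\ge H_d(y-z^*)-H_d(y_d-z^*)\ge0.
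$$

Hence $\varphi(y_d,d)=\varphi(y_d,2d)=0$. Both functions are $(l+2d)$-Lipschitz in $z$ for the maximum norm. By (b), a grid point nearest to $y_d$ belongs to $F_d$ for large $d$. Thus $\operatorname{dist}(z^*,F_d)\to0$, and the convergence is uniform on $\bar V$ by total boundedness. $\square$

In the presence of constraints, the two limits cannot be merged.

THEOREM 4.2. *Suppose that* (1) *fails, $n\ge1$, $l\ge2$, and $m\ge1$. For every method with one limit, there is a feasible problem with data in $C_M$, and a presentation, on which the method converges to $\bar V$ with probability at most $1/2$.*

*Proof.* We may take $n=m=1$ and $l=2$, extending the problems as in section 3. For two trees $T^+,T^-$, put

$$
f(x)=(x^2,x),\qquad g(x)=\Phi_{T^+}(x,x)+\Phi_{T^-}(-x,-x)+\rho(1/2-x^2).
$$

Then $X_0=K_{T^+}\cup(-K_{T^-})$. Suppose that both parts are nonempty. A positive feasible point $x$ is efficient exactly when no other feasible $y$ has $|y|\le x$. Thus $\bar V$ meets $\{z_2\ge3/4\}$ if

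$$
\min K_{T^+}<\min K_{T^-}, \tag{12}
$$

and otherwise $\bar V\subset\{z_2\le-3/4\}$. We use the presentations given by Lemma 3.5 on $\mathcal T\times\mathcal T$.

Let $\vartheta_1,\vartheta_2,\dots$ be independent fair bits, independent of the seed. Let $p_\infty\in\Delta$ have address $1\vartheta_11\vartheta_2\cdots$. Let $p_j$ have the same address with digit $2j-1$ changed to $0$. Then $p_j$ increases strictly to $p_\infty$, and each of these points has an atomless distribution.

For $u\in\{0,1\}^{\mathbb N}$, put $\nu_i=u_1+\dots+u_i$ and $\nu=\lim_i\nu_i$. Let the words of length $i$ in $T^+$ be the prefixes of the addresses of the points $p_j$ with $\nu_i<j\le\infty$. Define $T^-$ in the same way, with $\nu_i+1$ in place of $\nu_i$. These are trees, they depend continuously on $(u,\vartheta)$, and

$$
K_{T^+}=\{p_j:j>\nu\}\cup\{p_\infty\},\qquad K_{T^-}=\{p_j:j>\nu+1\}\cup\{p_\infty\}.
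$$

So (12) holds exactly when $u$ contains finitely many ones.

Let $\pi_k(u)$ be the probability, over $(\omega,\vartheta)$, that the $k$th output meets $\{z_2>0\}$. We claim that $\pi_k$ is continuous.

Fix $\omega$. By Lemma 3.2(iii), the $k$th procedure has only countably many possible runs as the two trees vary. Hence the set $D$ of points at which it can ask (Q1) is countable. For almost every $\vartheta$, none of the points $\pm p_j$, $1\le j\le\infty$, lies in $D$. For such $\vartheta$, every answer is locally constant in $u$, again by Lemma 3.2(iii). Each run is finite, so the output is locally constant in $u$. Fubini's theorem and dominated convergence prove the claim.

Suppose that the method succeeds with probability greater than $1/2$ on every problem. By Fatou's lemma, $\liminf_k\pi_k(u)>1/2$ if $\nu<\infty$, and $\limsup_k\pi_k(u)<1/2$ if $\nu=\infty$. Therefore

$$
\{u:\nu=\infty\}=\bigcup_{N}\ \bigcap_{k\ge N}\{u:\pi_k(u)\le1/2\}.
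$$

The complement of the left side is countable and dense. Each intersection on the right is thus closed with empty interior. It follows that $\{0,1\}^{\mathbb N}$ is a countable union of nowhere dense sets, contrary to Baire's theorem. $\square$

It remains to note that at least one limit is needed when $m=0$. Take $f=(-\Phi_T(x_1,1),0,\dots,0)$, and let $T$ be the full tree. A single deterministic procedure asks finitely many questions. Add to $f_2$ nothing, and replace $f_1$ by $0$; the resulting zero problem may be presented by zero polynomials. A sufficiently small negative bump of class $C_M$ in $f_1$, supported away from the points queried on the zero problem, is consistent with all the answers and changes the front. So no single procedure computes $\bar V$. With Theorems 4.1 and 4.2, this proves Theorem 1.2(iii).

*Remark 4.1.* Theorem 4.2 covers every rule for updating penalty parameters and filtering points, as long as the subproblems are solved through (Q1) and (Q2). It does not cover exact global solution of subproblems, since $\bar V$ is a Borel function of the data. The constraint in its proof has no strictly feasible point.

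## 5. Conclusions

For feasible multiobjective problems on a cube with data in $C_M$, quasianalyticity is necessary and sufficient for the existence of a method, in the sense of Definition 1.1, that always converges to the closure of the efficient set. When it holds, a penalty whose order tends to zero gives convergence in one limit. When it fails, neither finitely many nested limits nor any Borel method suffices, even for convex problems with three objectives and three variables. The closure of the Pareto front can always be computed with two limits, and in the nonquasianalytic case general constraints make both necessary.

These are worst-case results, and the difficult problems contain exact ties. We have not settled the case of three or more convex objectives in two variables, or the best convergence rate for tame problems.
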